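# Lag selection by the penalized S-scale criterion under symmetric ARCH(1) errors: a threshold at the first moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

S-estimators use a smooth, bounded loss. One may therefore expect a selection criterion built on them to work however heavy the tails of the data are. We ask whether this is so when large errors come in clusters.

We study the penalized S-scale criterion (PSC) of Preminger and Sakata, with a loss of the biweight type, for choosing among finitely many lag orders of a stationary autoregression. The errors are ARCH(1) with Kesten tail index $\kappa$, and their standardized innovations have a symmetric, strictly unimodal, Lipschitz density. With the Schwarz penalty, the PSC is weakly consistent if and only if the series has a finite mean, that is, $\kappa>1$. If $\kappa<1$, it overfits with probability tending to one, and a penalty of order $o(T)$ is consistent exactly when it grows faster than $T^{(1-\kappa)/(3-\kappa)}$. In this case the S-estimator of every overfitted model converges at the rate $T^{1/(3-\kappa)}$, with a limit given by the maximizer of a fractional Brownian motion with parabolic drift. In the true model it converges faster than $T^{1/2}$. A self-weighted criterion is consistent for every $\kappa$.

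*Keywords:* Robust model selection; ARCH; tail index; fractional Brownian motion

*JEL classification:* C22, C52

## 1. Introduction

Outlying observations in economic time series tend to arrive together. A large error raises the volatility of the next error. It also enters the regressor vector, so the leverage points of an autoregression are the observations whose errors are most dispersed. In this paper, we determine how much of this clustering a model selection method based on S-estimation can withstand.

The S-estimators of Rousseeuw and Yohai (1984) minimize a robust scale of the residuals. Under regularity conditions they are $\sqrt T$-consistent, also with dependent data (Sakata and White 2001). This sets them apart from the least median of squares estimator, whose discontinuous loss gives the rate $T^{1/3}$ (Kim and Pollard 1990). Preminger and Sakata (2007) add a penalty to the logarithm of the minimized scale and call the result the PSC. Their general consistency results assume integrable data, and their application to lag selection assumes i.i.d. errors with a finite variance. They also simulate an autoregression with ARCH(1) errors. There the PSC with a moderate breakdown point often does better than the least squares Schwarz criterion. It is natural to ask whether its good behavior persists as the ARCH effect or the tails become stronger.

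The literature on heavy tails points in two directions. With i.i.d. errors of infinite variance, large regressors help. M-estimators converge faster than $\sqrt T$ (Davis, Knight and Liu 1992), and even Akaike's criterion is consistent (Knight 1989). With ARCH-type errors of tail index $\kappa$, they hurt. Least squares loses the $\sqrt T$ rate when $\kappa<4$ and is inconsistent when $\kappa<2$ (Davis and Mikosch 1998, Lange 2011, Zhang and Ling 2015). Least absolute deviations has a slow rate and a stable limit when $1<\kappa<2$ (Zhang, Zhang, Li and Ling 2022). These are the closest results we know. They concern unbounded losses, for which a few observations can dominate the objective function. With a bounded loss, no observation can do so.

We show that the PSC nevertheless has a threshold. For ARCH(1) errors with symmetric, unimodal innovations, a loss of the biweight type and a fixed maximal lag, the Schwarz penalty is weakly consistent exactly when $\kappa>1$. Thus a finite variance is unnecessary, and a finite mean is necessary. For $\kappa<1$ we find the limit distribution of the criterion and the exact growth rate that the penalty must exceed. A single superfluous lag then slows the S-estimator to a rate strictly between $T^{1/3}$ and $T^{1/2}$, and the limit is driven by a fractional Brownian motion.

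Fractional Brownian limits are known to arise from a cusp in the model (Prakasa Rao 1968), from long memory (Anevski and Hössjer 2006) and from fractal regressors (McKeague and Sen 2010). Here the loss is smooth, the model is linear, and dependence decays geometrically. We have not found this phenomenon in earlier work.

Section 2 states the assumptions. Section 3 treats the case $\kappa\ge1$, and Section 4 the case $\kappa<1$. Section 5 gives examples and a remedy, and Section 6 concludes. The proofs are in the appendices.

## 2. General framework

We consider the process

$$y_t=\beta_1y_{t-1}+\dots+\beta_{p_0}y_{t-p_0}+u_t,\qquad u_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1u_{t-1}^2, \tag{1}$$

where $p_0\ge0$ and $\alpha_0,\alpha_1>0$. Write $m(b)\equiv E|\sqrt{\alpha_1}\,\varepsilon_t|^b$.

**Assumption 1**

a) The $\varepsilon_t$ are i.i.d. with a density $f$ that is even, Lipschitz, and strictly decreasing on $[0,\infty)$.

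b) $m(\kappa)=1$ for some $\kappa>0$, and $m(\kappa')<\infty$ for some $\kappa'>\kappa$.

c) If $p_0\ge1$, then $\beta_{p_0}\ne0$ and $1-\sum_j\beta_jz^j$ has no zero in the closed unit disk.

Under Assumption 1, (1) has a unique strictly stationary solution. It is causal and ergodic, and we take it as the data generating process. For a constant $C_u>0$,

$$P(|u_t|>x)\sim C_ux^{-\kappa}\qquad(x\to\infty); \tag{2}$$

see Appendix A. As $m$ is strictly convex and $m(0)=1$, the conditions $\kappa>1$, $\sqrt{\alpha_1}E|\varepsilon_t|<1$ and $E|y_t|<\infty$ are equivalent.

**Assumption 2**

The function $\rho$ is even, vanishes at zero, and has a Lipschitz second derivative. For some $x_\rho>0$, $\rho'>0$ on $(0,x_\rho)$ and $\rho=\bar\rho$ on $[x_\rho,\infty)$. The constant $M$ lies in $(0,\bar\rho)$.

Tukey's biweight satisfies Assumption 2, with any breakdown point.

Fix $\bar p>p_0$ and let $X_t\equiv(y_{t-1},\dots,y_{t-\bar p})'$. We regard $\mathbb R^p$ as a subspace of $\mathbb R^{\bar p}$ by appending zeros. The model of order $p\in\{0,\dots,\bar p\}$ has a nonempty compact parameter set $\Theta_p\subset\mathbb R^p$. For $p\ge p_0$, the true vector $\beta$ is interior to $\Theta_p$ in $\mathbb R^p$. The sample S-scale is

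$$S_T(\theta)\equiv\inf\Big\{s>0:\ \frac1T\sum_{t=1}^T\rho\Big(\frac{y_t-\theta'X_t}{s}\Big)<M\Big\}.$$

Let $\hat S_p$ be its infimum over $\Theta_p$, and let the S-estimator $\hat\theta_p$ be a minimizer. The selected order $\hat p_T$ minimizes

$$PSC_{p,T}\equiv T\log\hat S_p+p\,c_T .$$

Throughout, $c_T$ is positive and nonrandom, and $c_T=o(T)$. The Schwarz penalty is $c_T=\frac12\log T$. We call the method *consistent* if $P(\hat p_T=p_0)\to1$. Overfitting is governed by

$$\Lambda_{p,T}\equiv T(\log\hat S_{p_0}-\log\hat S_p),\qquad p>p_0 .$$

Finally, put $\rho_s(x)\equiv\rho(x/s)$ and $\psi_s\equiv\rho_s'$, and let $s_0$ be the solution of $E\rho_s(u_t)=M$.

## 3. The consistency of the PSC method

**Proposition 1:** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $\kappa$, $P(\hat p_T<p_0)\to0$.*

*(ii) If $\kappa>1$, there is a constant $C$ such that $P(\max_{p>p_0}|\Lambda_{p,T}|\le C\log\log T)\to1$. Hence the PSC method is consistent if $c_T/\log\log T\to\infty$.*

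*(iii) If $\kappa=1$, then $\liminf_TP(\Lambda_{p_0+1,T}>k\log T)>0$ for every $k$. Hence the PSC method is inconsistent if $c_T=O(\log T)$.*

Part (ii) allows the autoregression to be arbitrarily persistent. The regressors may then stay very large after the volatility has subsided, and the proof does not rely on a quadratic expansion of the criterion. It uses the fact that a volatile period is followed, with probability at least of order $1/\sigma_t$, by a short quiet run. During such a run, an error in the coefficients of the true model is visible. The resulting loss of fit offsets the noise produced in the volatile period.

## 4. Model selection when the series has no mean

One direction escapes the argument just described. Let

$$\mathbf e\equiv(1,-\beta_1,\dots,-\beta_{p_0},0,\dots,0)',\qquad\text{so that}\qquad \mathbf e'X_t=u_{t-1}.$$

This direction belongs to every overfitted model but not to the true one. The regressor $u_{t-1}$ is never large in a quiet period.

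An informal calculation shows what to expect. Move the parameter from $\beta$ to $\beta+\lambda\mathbf e$. The expected total loss rises by an amount of order $T\lambda^2$. About $T|\lambda|^\kappa$ observations have $|u_{t-1}|$ of order $1/|\lambda|$, and a fraction of order $|\lambda|$ of these have residuals in the region where $\rho$ is not flat. Each of them changes the loss by an amount of order one, with either sign. The noise is therefore of order $(T|\lambda|^{1+\kappa})^{1/2}$. For $\kappa<1$, noise and drift balance at $|\lambda|=1/r_T$, where both have size $b_T$, with

$$r_T\equiv T^{1/(3-\kappa)},\qquad b_T\equiv T/r_T^2=T^{(1-\kappa)/(3-\kappa)}.$$

To state the result, define

$$a(\sigma,s)\equiv\tfrac12E\psi_s'(\sigma\varepsilon_t),\qquad \Delta(z)\equiv\int\big(\rho_{s_0}(v-z)-\rho_{s_0}(v)\big)^2dv,$$

and the positive, finite constants

$$A\equiv E[a(\sigma_t,s_0)u_{t-1}^2],\qquad B\equiv E[u_t\psi_{s_0}(u_t)],\qquad \omega^2\equiv\frac{\kappa\, C_uf(0)}{\sqrt{\alpha_1}}\int_0^\infty\frac{\Delta(z)}{z^{2+\kappa}}\,dz .$$

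Let $W$ be a two-sided fractional Brownian motion with Hurst index $H=(1+\kappa)/2$. That is, $W$ is continuous, centered and Gaussian, with $W(0)=0$ and $E(W(x)-W(x'))^2=|x-x'|^{1+\kappa}$. The process

$$Z(x)\equiv\omega W(x)-Ax^2$$

has almost surely a unique maximizer $x^*$, and $Z(x^*)>0$.

**Proposition 2:** *Suppose Assumptions 1 and 2 hold with $\kappa<1$.*

*(i) Jointly for $p=p_0+1,\dots,\bar p$,*

$$\Big(\frac{\Lambda_{p,T}}{b_T},\ r_T(\hat\theta_p-\beta)\Big)\ \to_d\ \Big(\frac{Z(x^*)}{B},\ x^*\mathbf e\Big).$$

*(ii) In the true model, $|\hat\theta_{p_0}-\beta|=O_P\big((T^{-1}\log^6T)^{1/(1+\kappa)}\big)=o_P(T^{-1/2})$.*

*(iii) The PSC method is consistent if and only if $c_T/b_T\to\infty$. If $c_T/b_T\to0$, then $P(\hat p_T>p_0)\to1$.*

The limit in (i) is the same for all $p>p_0$, so to first order the first superfluous lag does all the damage. The exponents do not depend on $\rho$ or $M$, so they cannot be improved by raising the breakdown point. As $\kappa\downarrow0$, the rate approaches $T^{1/3}$ and the Hurst index approaches $1/2$. These are the values for the mode estimator of Chernoff (1964).

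Propositions 1 and 2 together answer our question.

**Proposition 3:** *Under Assumptions 1 and 2, the PSC method with the Schwarz penalty is consistent if and only if $E|y_t|<\infty$, that is, if and only if $\sqrt{\alpha_1}\,E|\varepsilon_t|<1$.*

## 5. Some applications

Suppose first that $\varepsilon_t$ is standard normal. Assumption 1(b) then holds on the whole stationarity region, which is approximately $0<\alpha_1<3.56$. Since $E|\varepsilon_t|=\sqrt{2/\pi}$, the Schwarz penalty is consistent exactly when

$$\alpha_1<\pi/2 .$$

With heavy-tailed innovations, no large ARCH coefficient is needed. If $\varepsilon_t$ is standard Cauchy, then $m(b)=\alpha_1^{b/2}/\cos(\pi b/2)$ for $0\le b<1$. Every $\alpha_1\in(0,1)$, however small, gives $\kappa<1$. At the value $\alpha_1=0.5$ used by Preminger and Sakata, $\kappa\approx0.27$. The penalty must then grow faster than about $T^{0.27}$. One superfluous lag slows the S-estimator from a rate of at least $T^{0.78}$ to about $T^{0.37}$.

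Next, keep $\alpha_1=0.5$ and let $f$ be a standard normal density mixed with any positive proportion of the standard Cauchy density. Then $m$ decreases near zero and $m(b)\to\infty$ as $b\uparrow1$, so again $\kappa<1$. Every contamination neighborhood of the Gaussian innovation law thus contains a law under which the Schwarz penalty overfits with probability tending to one. For slight contamination $\kappa$ is close to one, and $b_T$ grows slowly.

There is a remedy that does not require knowledge of $\kappa$. It uses the self-weighting idea of Ling (2005) and Zhu and Ling (2015), with the same weights for all candidate orders.

**Proposition 4:** *Suppose Assumptions 1 and 2 hold. In the definition of $S_T$, divide each residual $y_t-\theta'X_t$ by $1+|X_t|$. Then, for every $\kappa>0$ and $p>p_0$, $\Lambda_{p,T}=O_P(1)$. The resulting method is consistent whenever $c_T\to\infty$ and $c_T=o(T)$.*

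## 6. Conclusion

For autoregressions with ARCH(1) errors satisfying our assumptions, the PSC with the Schwarz penalty is consistent as long as the mean is finite, and no further. When $\kappa<1$, many bounded contributions from volatile periods add up to a polynomially large spurious gain in fit.

Several questions remain. Our results concern weak consistency and large samples only. We have not determined the exact order of $\Lambda_{p,T}$ at $\kappa=1$, and we do not claim that the bound $\log\log T$ in Proposition 1(ii) is sharp. Asymmetric innovations and other volatility models are left for future work.

## Appendix A (Notation and known results)

The letters $C$ and $c$ denote positive constants that may change from line to line, and $r$ denotes such a constant in $(0,1)$. "Wpa1" means with probability approaching one. We write $L\equiv\log^3T$, $q(z)\equiv\min(1,z^2)$, $I\equiv[s_0/2,2s_0]$, and $\mathcal F_t\equiv\sigma(\varepsilon_j:j\le t)$. The set $K\subset\mathbb R^{\bar p}$ is a closed ball about zero that contains every $\Theta_p-\beta$. Constants are uniform in $h\in K$ and $s\in I$.

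We use the following known facts.

a) *Tails.* Assumption 1 gives $E\log(\alpha_1\varepsilon_t^2)<0$. So $\sigma_{t+1}^2=\alpha_0+\alpha_1\varepsilon_t^2\sigma_t^2$ has a unique stationary solution, which is a function of $\varepsilon_t^2,\varepsilon_{t-1}^2,\dots$. Since $m(\kappa)=1$, $m(\kappa')<\infty$ and $\log\varepsilon_t^2$ is nonlattice, $x^\kappa P(\sigma_t>x)$ has a positive, finite limit (Kesten 1973; Goldie 1991, Theorem 4.1). This gives (2). Note also that the signs of the $u_t$ are i.i.d., symmetric, and independent of all the $|u_t|$.

b) *Regular variation.* Let $U>0$ satisfy $P(U>x)\sim c\,x^{-\kappa}$. Let $F$ be continuous on $(0,\infty)$ with $|F(x)|\le C\min(x^{\kappa+\delta},x^{\kappa-\delta})$ for some $\delta>0$. Then
$$\lambda^{-\kappa}EF(\lambda U)\to c\,\kappa\int_0^\infty F(x)x^{-1-\kappa}dx\qquad(\lambda\downarrow0).$$
This is vague convergence, with the two ends controlled by summing over dyadic intervals.

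c) *Sobolev bound.* If $\ell$ is continuously differentiable on $I$, then $|\ell(s)|$ and $|\ell(s)-\ell(\tilde s)|/|s-\tilde s|^{1/2}$ are at most $C\big(\int_I(\ell^2+\ell'^2)\big)^{1/2}$.

d) *Martingale central limit theorem.* Suppose the terms of a martingale difference array are bounded by constants tending to zero, and the row sums of their conditional variances converge in probability to a constant $v$. Then the row sums converge in law to $N(0,v)$ (Hall and Heyde 1980, Corollary 3.1).

e) *Kolmogorov's criterion.* Suppose continuous processes $N_T$ satisfy $N_T(0)=0$ and $E(N_T(x)-N_T(x'))^2\le C|x-x'|^{1+\kappa}$ for all $x,x'$. Then they are tight for locally uniform convergence, and $E\sup_{|x|\le k}N_T(x)^2\le Ck^{1+\kappa}$ (Revuz and Yor 1999, Theorems I.2.1 and XIII.1.8, and rescaling).

f) *Unique maximizer.* A continuous Gaussian process on $\mathbb R$ whose increments have positive variance almost surely attains its supremum at no more than one point (Kim and Pollard 1990, Lemma 2.6).

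## Appendix B (Lemmas)

Assumptions 1 and 2 are in force. Define

$$g_t(h,s)\equiv\rho_s(u_t)-\rho_s(u_t-h'X_t),\qquad G_T(h,s)\equiv\sum_{t=1}^Tg_t(h,s),$$

$$d(\sigma,z,s)\equiv E[\rho_s(\sigma\varepsilon_t-z)-\rho_s(\sigma\varepsilon_t)],\qquad d_t(h,s)\equiv d(\sigma_t,h'X_t,s)=-E[g_t(h,s)\mid\mathcal F_{t-1}],$$

$$D(h,s)\equiv Ed_t(h,s),\qquad V(h)\equiv E[\sigma_t^{-1}q(h'X_t)].$$

The conditional density of $u_t$ is at most $f(0)/\sigma_t$, and $\bar\rho-\rho_s$ is Lipschitz with bounded support. Hence

$$E[(g_t(h,s)-g_t(\tilde h,s))^2\mid\mathcal F_{t-1}]\le C\sigma_t^{-1}q\big((h-\tilde h)'X_t\big). \tag{B.1}$$

Let $n\equiv\bar p-p_0$, $Y_t\equiv(y_{t-1},\dots,y_{t-p_0})'$ and $U_t\equiv(u_{t-1},\dots,u_{t-n})'$. Then $Y_{t+1}=\Phi Y_t+(u_t,0,\dots,0)'$, where the companion matrix $\Phi$ is invertible. As $\beta_{p_0}\ne0$, there is a linear bijection $h\mapsto(\gamma,\nu)$ with

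$$h'X_t=\gamma'Y_t+\nu'U_t .$$

Here $\nu=0$ for $h\in\mathbb R^{p_0}$, and $\gamma=0$ for $h=\mathbf e$. Put $Q_t\equiv\max_{0\le i<p_0}|\gamma'\Phi^iY_t|$. If $p_0=0$, all terms involving $\gamma$ are zero. We also write $h=h_1\mathbf e+h^\circ$, where $h_1$ is the first coordinate of $h$. Then $h^{\circ\prime}X_t$ is $\mathcal F_{t-2}$-measurable.

**Lemma 1.** *For $\sigma,s>0$, the function $d(\sigma,\cdot,s)$ is even, vanishes at zero, and is strictly increasing on $[0,\infty)$. The derivative $\partial_z^2d$ is jointly continuous, equals $2a(\sigma,s)>0$ at $z=0$, and is bounded in absolute value by $C\sigma^{-2}$ for $s\in I$. In particular, $d\ge c\,q(z)$ when $s\in I$ and $\sigma$ lies in a compact subset of $(0,\infty)$.*

*Proof.* Let $f_\sigma\equiv\sigma^{-1}f(\cdot/\sigma)$. All claims follow from

$$\partial_zd=\int_0^\infty\psi_s(v)[f_\sigma(v-z)-f_\sigma(v+z)]\,dv,\qquad \partial_z^2d=E\psi_s'(\sigma\varepsilon_t-z)=-\int\psi_s(v)f_\sigma'(v+z)\,dv.\qquad\square$$

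**Lemma 2.** *If $0<b<1+\kappa$, then $E[\sigma_t^b\mid u_t,u_{t+1},\dots]\le C\sigma_{t+1}^b$ and $E[\sigma_t^{-1}|U_t|^b]<\infty$. If $0<b<\kappa$, then $E[\sigma_{t-j}^b\mid u_t,u_{t+1},\dots]\le C\sigma_{t+1}^b$ uniformly in $j\ge0$.*

*Proof.* The process $\{u_t\}$ is Markov, so the first conditional expectation depends only on $u_t$. By Bayes' formula it equals $\pi_b(u_t)/\pi_0(u_t)$, where $\pi_b(u)\equiv E[\sigma_t^{b-1}f(u/\sigma_t)]$. This ratio is bounded on bounded sets, because $E\sigma_t^{b-1}<\infty$ and $\pi_0$ is positive and decreasing in $|u|$.

Monotonicity of $f$ and $m(\kappa')<\infty$ give $f(x)\le Cx^{-1-\kappa'}$ for $x>0$. Fact (b) therefore applies to $F(x)=x^{b-1}f(1/x)$, also when $b=0$. It yields $\pi_b(u)\sim c|u|^{b-1-\kappa}E|\varepsilon_t|^{\kappa-b}$ as $|u|\to\infty$, with $c$ independent of $b$. Since $E|\varepsilon_t|^\kappa=\alpha_1^{-\kappa/2}$,

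$$\frac{\pi_b(u)/\pi_0(u)}{(\alpha_0+\alpha_1u^2)^{b/2}}\to m(\kappa-b).$$

The limit is finite because $\kappa-b>-1$. This proves the first claim. Iterating it, and using $|u_{t-k}|\le C\sigma_{t-k+1}$, gives $E[\sigma_t^{-1}|U_t|^b]\le CE\sigma_t^{b-1}<\infty$.

If $b<\kappa$, the limit is below one. Then $E[\sigma_t^b\mid u_t,u_{t+1},\dots]\le r\sigma_{t+1}^b+C$. Iterating this and using $\sigma_{t+1}\ge\sqrt{\alpha_0}$ proves the last claim. $\square$

**Lemma 3.** *Let $\mathcal E_t\equiv\{|u_{t+j}|\le1\text{ for }0\le j<\bar p\}$. Then $P(\mathcal E_t\mid\mathcal F_{t-1})\ge c/\sigma_t$, and*

$$1_{\mathcal E_t}\,q(Q_t)\le C\Big(|h|^2+\sum_{j=1}^{\bar p}d_{t+j}(h,s)\Big).$$

*Proof.* We have $P(|u_t|\le1\mid\mathcal F_{t-1})\ge c/\sigma_t$, and $|u_t|\le1$ bounds $\sigma_{t+1}$. This gives the first claim.

On $\mathcal E_t$, for $n\le j<\bar p$, the variables $\sigma_{t+j}$, $U_{t+j}$ and $Y_{t+j}-\Phi^jY_t$ are bounded. So $|h'X_{t+j}-\gamma'\Phi^jY_t|\le C|h|$, and $q(h'X_{t+j})\le Cd_{t+j}$ by Lemma 1. By the Cayley–Hamilton theorem and invertibility, every power of $\Phi$ is a linear combination of $\Phi^n,\dots,\Phi^{\bar p-1}$. The second claim follows. $\square$

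**Lemma 4.**

*(a) $|h|^2+E[\sigma_t^{-1}q(Q_t)]\le CD(h,s)$. In particular, $V(h)\le CD(h,s)$ if $h\in\mathbb R^{p_0}$.*

*(b) Let $1<\zeta<\min(\kappa,2)$, $q_\zeta(z)\equiv\min(z^2,|z|^\zeta)$ and $V_\zeta(h)\equiv E[\sigma_t^{-1}q_\zeta(h'X_t)]$. Then $V(h)\le V_\zeta(h)\le CD(h,s)$.*

*(c) Let $\kappa<1$. Then $V(\lambda\mathbf e)\le C|\lambda|^{1+\kappa}$ for all real $\lambda$. Moreover, for every $\delta\in(0,1)$,*

$$|h^\circ|^{1+\kappa}\le CD(h,s),\qquad V(h^\circ)\le C_\delta D(h,s)^{1-\delta},\qquad V(h)\le CD(h,s)^{(1+\kappa)/2}.$$

*Proof.* (a) If $|X_t|\le1$, then $\sigma_t$ is bounded, because $u_{t-1}=\mathbf e'X_t$. By Lemma 1,

$$d_t(h,s)\ge c\,1\{|X_t|\le1\}(h'X_t)^2. \tag{B.2}$$

As $X_t$ has a positive density, $D\ge c|h|^2$. Now take expectations in Lemma 3.

(b) The first inequality holds because $q\le q_\zeta$. For the second, note that $q_\zeta(z+\tilde z)\le4q_\zeta(z)+4q_\zeta(\tilde z)$. By Lemma 2 with $b=2$, the term $\nu'U_t$ contributes at most $C|h|^2$. It remains to treat $\gamma'Y_t=\sum_{k\ge1}w_ku_{t-k}$.

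The $w_k$ satisfy the stable difference equation associated with (1). So $\mu_k\equiv\max_{0\le i<p_0}|w_{k+i}|$ obeys $\mu_{k+j}\le Cr^j\mu_k$ and $\mu_1\le C|h|$. Put

$$v_k\equiv\sigma_{t-k+1},\qquad R^2\equiv\sum_{k\ge1}\mu_k^2v_k^2,\qquad \mathcal G_k\equiv\sigma(u_{t-1},\dots,u_{t-k}).$$

Let $P^*$ and $E^*$ refer to the probability with density proportional to $\sigma_t^{-1}$. This density is a function of $|u_{t-1}|$. It therefore changes neither conditional expectations given $\mathcal G_k$, $k\ge1$, nor the law of the signs.

We use a stopping argument of the Hoffmann-Jørgensen type, run backwards in time. Let $\tau$ be the first $k$ with $\sum_{j\le k}\mu_j^2v_j^2>1$. On $\{\tau=\infty\}$ we have $q_\zeta(R)=q(R)$. On $\{\tau=k\}$ we have $R\le1+\sum_{j\ge0}\mu_{k+j}v_{k+j}$. On this event, Minkowski's inequality and the last claim of Lemma 2 give

$$E^*[R^\zeta\mid\mathcal G_k]\le C\big(1+(\mu_kv_k)^\zeta\big)\le C(1+\mu_k^2v_k^2).$$

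Clearly $P^*(\tau<\infty)\le E^*q(R)$. Since $\{\tau\ge k\}\in\mathcal G_{k-1}$, Lemma 2 with $b=2$ gives

$$\sum_{k\ge1}E^*[\mu_k^2v_k^2;\tau\ge k]\le\mu_1^2E^*v_1^2+CE^*\sum_{k<\tau}\mu_k^2v_k^2\le C|h|^2+CE^*q(R).$$

Here $E^*v_1^2<\infty$ because $E\sigma_t<\infty$. Therefore

$$E^*q_\zeta(R)\le C|h|^2+CE^*q(R). \tag{B.3}$$

Now condition on all the $|u_j|$. The function $x\mapsto q_\zeta(\sqrt x)$ is concave, so $E^*q_\zeta(\gamma'Y_t)\le CE^*q_\zeta(R)$.

In the other direction, $\gamma'\Phi^iY_t=\sum_kw_{k+i}u_{t-k}$ has conditional variance $\sum_kw_{k+i}^2u_{t-k}^2$. Its conditional fourth moment is at most three times the square of this variance. By the Paley–Zygmund inequality, its square is at least half the variance with conditional probability at least $1/12$. Since
$$R^2\le C|h|^2+\alpha_1\sum_{i<p_0}\sum_kw_{k+i}^2u_{t-k}^2,$$
we obtain $E^*q(R)\le C|h|^2+CE^*q(Q_t)$. Combining these two bounds with (B.3) and (a) proves (b).

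(c) We have

$$0\le(\sqrt{\alpha_1}\,|u_{t-1}|)^{-1}-\sigma_t^{-1}\le Cu_{t-1}^{-2}. \tag{B.4}$$

Together with fact (b) for $F(x)=q(x)/x$, this shows that $V(\lambda\mathbf e)/|\lambda|^{1+\kappa}$ has a positive, finite limit as $\lambda\to0$. The ratio is thus bounded above everywhere, and bounded away from zero for bounded $\lambda$.

This time write $h'X_t=\sum_{k\ge1}w_ku_{t-k}$, and let $2\le k\le\bar p$. Then

$$D(h,s)\ge cE[q(h'X_t);|u_{t-1}|\le1]\ge cE[q(w_ku_{t-k});|u_{t-1}|\le1]\ge cV(w_k\mathbf e)\ge c|w_k|^{1+\kappa}.$$

The first step is Lemma 1. The second averages over the sign of $u_{t-k}$. The third uses $\mathcal E_{t-k+1}\subset\{|u_{t-1}|\le1\}$ and Lemma 3. The linear map $h\mapsto(w_2,\dots,w_{\bar p})$ vanishes at $\mathbf e$, and on $\{h_1=0\}$ it is triangular with unit diagonal. Hence $|h^\circ|^{1+\kappa}\le CD$.

The vectors $h$ and $h^\circ$ have the same $\gamma$. Take $b=(1-\delta)(1+\kappa)$. Part (a), Lemma 2 and $q(z)\le|z|^b$ give $V(h^\circ)\le CD+C_\delta|h^\circ|^b\le C_\delta D^{1-\delta}$. The last bound follows from $V(h)\le2V(h_1\mathbf e)+2V(h^\circ)$ and $h_1^2\le CD$, with $\delta=(1-\kappa)/2$. $\square$

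**Lemma 5.** *Let $\xi_t\equiv(u_t,X_t')'$. Let $\varphi(\xi,\iota)$ be bounded, where $\iota$ ranges over a bounded subset of a Euclidean space, and suppose that*
$$|\varphi(\xi,\iota)-\varphi(\tilde\xi,\tilde\iota)|\le C\big(|\xi-\tilde\xi|+(1+|\xi|)|\iota-\tilde\iota|\big).$$
*Then wpa1, for all $\iota$ simultaneously,*

$$\Big|\sum_{t=1}^T\big(\varphi(\xi_t,\iota)-E\varphi(\xi_t,\iota)\big)\Big|\le CL\Big(1+\sqrt{TE\varphi(\xi_t,\iota)^2}\Big).$$

*Proof.* Fix $0<b<\min(\kappa,1)$, so that $m(b)<1$ and $E|\xi_t|^b<\infty$. As $\varphi$ is bounded, the assumed inequality also holds with its right side raised to the power $b$.

Let $k_T\equiv\lceil\log^2T\rceil$. Compute $\tilde\xi_t$ from (1) after setting $u_j=y_j=0$ for $j\le t-k_T$. At each later date, $|u_j-\tilde u_j|\le\sqrt{\alpha_1}|\varepsilon_j|\,|u_{j-1}-\tilde u_{j-1}|$. The moving average weights of $y_t$ decay geometrically, so $E|\xi_t-\tilde\xi_t|^b\le Cr^{k_T}$.

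Replace $\xi_t$ by $\tilde\xi_t$, and $\iota$ by the nearest point of a $T^{-2/b}$-net. Uniformly in $\iota$, this changes $\sum_t\varphi$, $TE\varphi$ and $TE\varphi^2$ by $o_P(1)$. The net has polynomially many points.

Within each residue class modulo $k_T$, the $\tilde\xi_t$ are i.i.d. By Bernstein's inequality and a union bound, wpa1 the centered sum over every class, at every net point, is at most
$$C\big(\log T+(Tk_T^{-1}E\varphi^2\log T)^{1/2}\big)$$
in absolute value. Summing over the $k_T$ classes completes the proof. $\square$

**Lemma 6.** *If $p<p_0$, then $\hat S_p\ge s_0+c$ wpa1. For $p\ge p_0$, put $\hat h_p\equiv\hat\theta_p-\beta$ and $\Gamma_p\equiv\max_{h\in\Theta_p-\beta}G_T(h,\hat S_p)\ge0$. Then wpa1 $|\hat S_p-s_0|\le CLT^{-1/2}$, the maximum is attained at $\hat h_p$, and*

$$\Gamma_p+TD(\hat h_p,\hat S_p)\le CL\Big(1+\sqrt{TV(\hat h_p)}\Big). \tag{B.5}$$

*Moreover,*

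$$\Lambda_{p,T}=\frac{\Gamma_p}{B+o_P(1)}-\frac{\Gamma_{p_0}}{B+o_P(1)}. \tag{B.6}$$

*Proof.* By Lemma 5, wpa1 the average $T^{-1}\sum_t\rho_s(u_t-h'X_t)$ is within $CLT^{-1/2}$ of $E\rho_s(u_t)+D(h,s)$ on $K\times I$. The function $s\mapsto E\rho_s(u_t)$ is decreasing, with derivative $-B/s_0$ at $s_0$. Also $D(0,s)=0$, $D\ge c|h|^2$, and $\Theta_p-\beta$ is bounded away from zero when $p<p_0$. This gives the bounds on $\hat S_p$. It also shows that $s_T\equiv S_T(\beta)\to_Ps_0$.

Lemma 5, applied to the derivative in $s$, shows that wpa1 the average is strictly decreasing in $s\in I$ for every $h\in K$. By compactness, $\hat\theta_p$ then exists. By continuity in $s$, the sum $\sum_t\rho_{\hat S_p}(u_t-h'X_t)$ is at least $TM$ on $\Theta_p-\beta$, with equality at $\hat h_p$. So $\hat h_p$ attains the maximum, and

$$\Gamma_p=\sum_t\rho_{\hat S_p}(u_t)-\sum_t\rho_{s_T}(u_t)=T(\log s_T-\log\hat S_p)(B+o_P(1)).$$

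The last step uses the mean value theorem in $\log s$ and the ergodic theorem. This proves (B.6). Lemma 5 for $g_t$, together with (B.1), gives (B.5). $\square$

**Lemma 7.** *Let $K_0\equiv K$ if $\kappa>1$, and $K_0\equiv K\cap\mathbb R^{p_0}$ otherwise. There are events $\Omega_T$ with $P(\Omega_T)\to1$ such that, for all $h\in K_0$, $s\in I$ and $x\ge1$,*

$$P\big(G_T(h,s)>Cx,\ \Omega_T\big)\le(\bar p+1)\exp(-x).$$

*Proof.* Write $\mathcal D\equiv\sum_td_t(h,s)$ and $\mathcal V\equiv\sum_t\sigma_t^{-1}q(h'X_t)$. Let $\Omega_T$ be the event that $\sum_t1\{|X_t|\le1\}X_tX_t'$ has smallest eigenvalue at least $cT$ and, if $\kappa>1$, that $\sum_t\sigma_t^{-1}|U_t|^2\le CT$. For suitable constants, $P(\Omega_T)\to1$ by the ergodic theorem and Lemma 2. By (B.2), on $\Omega_T$,

$$T|h|^2\le C\mathcal D,\qquad \mathcal V\le2\sum_t\sigma_t^{-1}q(Q_t)+C\mathcal D .$$

The variable $\chi_t\equiv1_{\mathcal E_t}q(Q_t)$ lies in $[0,1]$ and is $\mathcal F_{t+\bar p-1}$-measurable. By Lemma 3, $E[\exp(-\chi_t)\mid\mathcal F_{t-1}]\le\exp(-c\sigma_t^{-1}q(Q_t))$. So $\exp\sum(c\sigma_t^{-1}q(Q_t)-\chi_t)$ has mean at most one when the sum runs over one residue class modulo $\bar p$. By Markov's inequality and Lemma 3, outside an event of probability at most $\bar p\exp(-x)$,

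$$c\sum_t\sigma_t^{-1}q(Q_t)\le\sum_t\chi_t+\bar px\le C(T|h|^2+\mathcal D+x).$$

On $\Omega_T$ this gives $\mathcal V\le C_1(\mathcal D+x)$.

Finally, $G_T+\mathcal D$ is a sum of bounded martingale differences. By (B.1),
$$E\exp\big(\lambda(G_T+\mathcal D)-C_2\lambda^2\mathcal V\big)\le1\qquad(0<\lambda\le1).$$
Take $\lambda=\min(1,1/(C_1C_2))$. Outside a further event of probability at most $\exp(-x)$, we get $G_T+\mathcal D\le C_2\lambda\mathcal V+x/\lambda\le\mathcal D+x+x/\lambda$. $\square$

For $\kappa=1$, set $r_T\equiv(T/\log T)^{1/2}$ and $b_T\equiv T/r_T^2=\log T$. For $\kappa\le1$, define

$$N_T(x,s)\equiv b_T^{-1}\sum_{t=1}^T(g_t+d_t)(x\mathbf e/r_T,s),\qquad N_T(x)\equiv N_T(x,s_0).$$

**Lemma 8.**

*(a) If $\delta_T\to0$, then $\sum_td_t(\lambda\mathbf e,s)=(A+o_P(1))T\lambda^2$ and $D(\lambda\mathbf e,s)=(A+o(1))\lambda^2$, uniformly in $|\lambda|,|s-s_0|\le\delta_T$. Also $D(h,s)\ge(A-o(1))h_1^2$ as $(h,s)\to(0,s_0)$.*

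*(b) If $\kappa<1$, the finite-dimensional laws of $N_T(\cdot)$ converge to those of $\omega W$. If $\kappa=1$, then $N_T(1)$ converges in law to a nondegenerate normal variable.*

*Proof.* (a) By Lemma 1, $0\le d_t(\lambda\mathbf e,s)/\lambda^2\le Cu_{t-1}^2/\sigma_t^2\le C$. This ratio tends to $a(\sigma_t,s_0)u_{t-1}^2$ as $(\lambda,s)\to(0,s_0)$. Dominated convergence and the ergodic theorem give the first two claims.

For the third, let $\mathcal R_k$ be the event that $|u_{t-1}|,|y_{t-2}|,\dots,|y_{t-\bar p}|$ are all at most $k$. Uniformly on $\mathcal R_k$,

$$d_t(h,s)=(1+o(1))\,a(\sigma_t,s_0)(h_1u_{t-1}+h^{\circ\prime}X_t)^2 .$$

The cross term has mean zero on $\mathcal R_k$, since $u_{t-1}$ is symmetric given $\mathcal F_{t-2}$. Thus $D(h,s)\ge(1-o(1))h_1^2E[a(\sigma_t,s_0)u_{t-1}^2;\mathcal R_k]$. Let $k\to\infty$.

(b) Fix $x\ne x'$, and put $\lambda\equiv|x-x'|/r_T$ and $F(z)\equiv\Delta(z)/z$. Since $\Delta\le Cq$ and $\Delta''$ is bounded, $F$ is bounded and Lipschitz on $[0,\infty)$. The conditional second moment of $g_t(x\mathbf e/r_T,s_0)-g_t(x'\mathbf e/r_T,s_0)$ is

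$$\frac1{\sigma_t}\int\Big(\rho_{s_0}\big(v-\tfrac{xu_{t-1}}{r_T}\big)-\rho_{s_0}\big(v-\tfrac{x'u_{t-1}}{r_T}\big)\Big)^2f\Big(\frac v{\sigma_t}\Big)\,dv .$$

The integrand vanishes unless $|v|/\sigma_t\le C(\sigma_t^{-1}+r_T^{-1})$. By the Lipschitz property of $f$ and (B.4), the expression equals

$$\big(f(0)\alpha_1^{-1/2}+O(r_T^{-1})\big)\,\lambda F(\lambda|u_{t-1}|)+O(\lambda^2),$$

with nonrandom bounds on the remainders. The squared conditional mean is $O(\lambda^4)$. These last terms are negligible, since $T\lambda^2=O(b_T)=o(b_T^2)$.

If $\kappa<1$, fact (b) gives
$$EF(\lambda|u_t|)\sim\kappa C_u\lambda^\kappa\int_0^\infty\Delta(z)z^{-2-\kappa}dz.$$
If $\kappa=1$, then $E[|u_t|;|u_t|\le z]\sim C_u\log z$ as $z\to\infty$. As $F$ is bounded and $F(z)/z\to\int\psi_{s_0}^2$ when $z\to0$,
$$EF(\lambda|u_t|)\sim C_u\lambda\log(1/\lambda)\int\psi_{s_0}^2.$$
In both cases $TEF\ge cT^{1/2}$ and $F^2\le CF$. So Lemma 5 gives $\sum_tF(\lambda|u_{t-1}|)=(1+o_P(1))TEF$.

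The conditional variances of the terms of $N_T(x)-N_T(x')$ therefore sum to $\omega^2|x-x'|^{1+\kappa}+o_P(1)$. When $\kappa=1$, another positive constant replaces $\omega^2$. Polarization gives the conditional covariances. The terms are bounded by $C/b_T$, so fact (d) and the Cramér–Wold device apply. $\square$

## Appendix C (Proofs of the propositions)

### Proof of Proposition 1

(i) For $p<p_0$, Lemma 6 gives $T(\log\hat S_p-\log\hat S_{p_0})\ge cT$ wpa1, while $c_T=o(T)$.

(ii) Fix $1<\zeta<\min(\kappa,3/2)$. By (B.5) and Lemma 4(b), wpa1 every $\hat h_p$ with $p\ge p_0$ lies in
$$\mathcal H_T\equiv\{h\in K:TV_\zeta(h)\le CL^2\}.$$
This is a nonrandom compact neighborhood of zero, since $E|X_t|^\zeta<\infty$.

As in Auerbach's lemma, choose $h^{(1)},\dots,h^{(\bar p)}\in\mathcal H_T$ with maximal absolute determinant. By Cramer's rule, every $h\in\mathcal H_T$ has coordinates in $[-1,1]$ in this basis. Thus $|h'X_t|\le J_t\equiv\sum_i|h^{(i)\prime}X_t|$, and

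$$TE[\sigma_t^{-1}q_\zeta(J_t)]\le CL^2. \tag{C.1}$$

Consider two points of $\mathcal H_T\times I$ whose coordinates in this basis, and whose values of $s$, differ by at most $\eta\le1$. We claim that their values of $G_T$ differ by at most $\eta^{\zeta-1}\Xi_T$, where $\Xi_T$ does not depend on the points and $E\Xi_T\le CL^2$.

If $J_t>1$, then $g_t$ vanishes unless $|u_t|\le CJ_t$. This event has conditional probability at most $CJ_t/\sigma_t$. The change in $g_t$ is at most $C\min(1,\eta J_t)\le C(\eta J_t)^{\zeta-1}$. By (C.1), these terms satisfy the claim.

If $J_t\le1$, put $z=h'X_t$ and write

$$g_t(h,s)=z\,\psi_s(u_t)-z^2\int_0^1(1-v)\psi_s'(u_t-vz)\,dv .$$

The second term vanishes unless $|u_t|\le C$, and it changes by at most $C\eta J_t^2$. Again (C.1) applies. The first terms add up to a combination, with the coordinates of $h$ as coefficients, of

$$\ell_i(s)\equiv\sum_t1\{J_t\le1\}\,h^{(i)\prime}X_t\,\psi_s(u_t).$$

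By symmetry, $\ell_i(s)$ and $\ell_i'(s)$ are sums of martingale differences. By (C.1), their second moments are at most $CL^2$. Fact (c) and $\zeta-1<1/2$ complete the proof of the claim.

Take $\eta^{\zeta-1}=L^{-3}$. Up to $o_P(1)$, the supremum of $G_T$ on $\mathcal H_T\times I$ equals its maximum on a nonrandom $\eta$-net with at most $(\log T)^C$ points. Apply Lemma 7 at each of these points, with $x$ a large multiple of $\log\log T$. This gives $\Gamma_p\le C\log\log T$ wpa1 for all $p\ge p_0$. The result follows from (B.6) and (i).

(iii) A change of at most $T^{-4}$ in $(h,s)$ changes $G_T$ by at most $CT^{-2}\sum_t(1+|X_t|)^{1/2}=o_P(1)$. Lemma 7, applied on a $T^{-4}$-net of $K_0\times I$, therefore gives $\Gamma_{p_0}\le C\log T$ wpa1.

For large $T$, $\Gamma_{p_0+1}\ge G_T(\mathbf e/r_T,\hat S_{p_0+1})$. The function $\partial_s\rho_s$ is Lipschitz with bounded support, so (B.1) also holds for $\partial_sg_t$. By (2),
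$$V(\lambda\mathbf e)\le C\lambda E\min(1,\lambda|u_t|)=O(\lambda^2\log(1/\lambda))\qquad(\lambda\downarrow0).$$
Hence $E(\partial_sN_T(1,s))^2\le CTV(\mathbf e/r_T)/b_T^2\le C$. Fact (c) then gives $N_T(1,\hat S_{p_0+1})=N_T(1)+o_P(1)$.

By Lemma 8, $G_T(\mathbf e/r_T,\hat S_{p_0+1})/\log T$ has a nondegenerate normal limit. This limit exceeds any given level with positive probability, so (B.6) proves the first claim. Inconsistency follows because $\Lambda_{p_0+1,T}>c_T$ implies $\hat p_T\ne p_0$. $\square$

### Proof of Proposition 2

We begin with (ii). By (B.5) and Lemma 4(a), wpa1

$$\Gamma_{p_0}+TD(\hat h_{p_0},\hat S_{p_0})\le CL^2. \tag{C.2}$$

Since $\mathbf e\notin\mathbb R^{p_0}$, we have $|h|\le C|h^\circ|$ on $\mathbb R^{p_0}$. Lemma 4(c) now gives $|\hat h_{p_0}|^{1+\kappa}\le CL^2/T$ wpa1, which is (ii).

(i) Fix $p>p_0$, drop it from $\hat h_p$ and $\hat S_p$, and put $\hat x\equiv r_T\hat h_1$.

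*Step 1: localization.* By (B.5) and Lemma 4(c), $\hat D\equiv D(\hat h,\hat S)$ satisfies $T\hat D\le CL(1+T^{1/2}\hat D^{(1+\kappa)/4})$ wpa1. Hence $\hat D\le CL^2r_T^{-2}$. By Lemma 4, with $\delta$ small, wpa1

$$|\hat h|\le CL/r_T,\qquad|\hat h^\circ|\le C(L/r_T)^{2/(1+\kappa)}=o(1/r_T),\qquad TV(\hat h^\circ)\le b_T^{3/2}. \tag{C.3}$$

*Step 2: reduction to one dimension.* By (B.1), the second moment of $g_t(h,s)-g_t(h_1\mathbf e,s_0)$ is at most $C(V(h^\circ)+(s-s_0)^2)$. Lemma 5 gives

$$G_T(h,s)=G_T(h_1\mathbf e,s_0)+TD(h_1\mathbf e,s_0)-TD(h,s)+o_P(b_T),$$

uniformly over $TV(h^\circ)\le b_T^{3/2}$ and $|s-s_0|\le CLT^{-1/2}$. Evaluating this at $(\hat h,\hat S)$ and using Lemma 8(a), we get

$$\Gamma_p/b_T\le N_T(\hat x)-(A-o_P(1))\hat x^2+o_P(1). \tag{C.4}$$

Next, let $Z_T(x)\equiv N_T(x)-Ax^2$ and fix $k$. For large $T$, the points $x\mathbf e/r_T$ with $|x|\le k$ belong to $\Theta_p-\beta$. Evaluating at $(x\mathbf e/r_T,\hat S)$ gives

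$$\Gamma_p/b_T\ge\sup_{|x|\le k}Z_T(x)-o_P(1). \tag{C.5}$$

*Step 3: tightness.* By (B.1) and Lemma 4(c),

$$E(N_T(x)-N_T(x'))^2\le CTb_T^{-2}r_T^{-1-\kappa}|x-x'|^{1+\kappa}=C|x-x'|^{1+\kappa}.$$

Fact (e) and Lemma 8(b) show that $Z_T\to_dZ$ for locally uniform convergence. Fact (e) and Markov's inequality also give

$$P\big(N_T(x)\ge Ax^2/4\text{ for some }|x|\ge2^J\big)\le C\sum_{j\ge J}2^{-j(3-\kappa)} .$$

Since $\Gamma_p\ge0$, (C.4) gives $N_T(\hat x)\ge A\hat x^2/2-1$ wpa1. Hence $\hat x=O_P(1)$. The same probability bound holds for $\omega W$, so $Z(x)\to-\infty$ almost surely as $|x|\to\infty$. By fact (f), $x^*$ exists and is unique.

*Step 4: the limit.* By (C.4) and Step 3, the collection formed by $Z_T$ and the pairs $(\hat x,\Gamma_p/b_T)$, $p>p_0$, is tight. Let $(Z,(x_p,z_p)_p)$ be a subsequential limit in law. By (C.4) and (C.5),
$$\sup_{|x|\le k}Z(x)\le z_p\le Z(x_p)\qquad\text{for all }k.$$
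So $x_p=x^*$ and $z_p=Z(x^*)$ for every $p$. Now (B.6), (C.2) and (C.3) prove (i).

(iii) The process $\exp(Hv)W(\exp(-v))$ is stationary and Gaussian, and its covariance tends to zero. It is therefore ergodic, and almost surely it exceeds one for arbitrarily large $v$. Thus $W(x)>x^H$ along a sequence $x\downarrow0$, so $Z(x^*)>0$ almost surely. By (i), if $c_T/b_T\to0$ then $\Lambda_{p_0+1,T}>c_T$ wpa1. With Proposition 1(i), this gives $P(\hat p_T>p_0)\to1$.

If $c_T/b_T\to\infty$, consistency follows from (i) and Proposition 1(i). Otherwise, $c_T\le kb_T$ along a subsequence for some $k$. Along this subsequence,
$$\liminf P(\hat p_T\ne p_0)\ge P(Z(x^*)>kB)\ge P(Z(1)>kB)>0.\qquad\square$$

### Proof of Proposition 3

Apply Proposition 1(ii), Proposition 1(iii) and Proposition 2(iii) in the cases $\kappa>1$, $\kappa=1$ and $\kappa<1$, respectively. $\square$

### Proof of Proposition 4

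Divide $u_t$, $\sigma_t$ and $X_t$ by $1+|X_t|$, and redefine $s_0$, $I$, $B$, $G_T$ and $D$ accordingly. The regressors are now bounded, and we still have $u_t=\sigma_t\varepsilon_t$ with $\sigma_t$ being $\mathcal F_{t-1}$-measurable. By Lemma 1, $D(h,s)>0$ for $h\ne0$.

The uniform ergodic theorem for bounded continuous functions on a compact parameter set (Ranga Rao 1962) now replaces Lemma 5. Arguing as in Lemma 6, we get $\hat S_p\ge s_0+c$ wpa1 for $p<p_0$. For $p\ge p_0$ we get $(\hat h_p,\hat S_p)\to_P(0,s_0)$ and (B.6).

By the same theorem, $T^{-1}\sum_t\psi_s'(u_t-h'X_t)X_tX_t'$ converges uniformly to a continuous limit. At $(0,s_0)$ this limit is $2E[a(\sigma_t,s_0)X_tX_t']$, which is positive definite. Taylor's formula gives, wpa1,

$$\Gamma_p\le|\hat h_p|\,\sup_{s\in I}\Big|\sum_t\psi_s(u_t)X_t\Big|-cT|\hat h_p|^2 .$$

The sum and its derivative in $s$ have bounded martingale difference terms. By fact (c), the supremum is $O_P(\sqrt T)$. Hence $\Gamma_p=O_P(1)$, and both claims follow. $\square$
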